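\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\title{\textbf{On the Gaussian Bounded-Differences Constant:\\ Beyond the Condition Number}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
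\maketitle

\begin{abstract}
We study the largest subgaussian norm of a centered bounded-differences function of $X\sim\mathcal N(\mu,\Sigma)$ in $\R^n$. For every non-singular $\Sigma$, it equals the cost of a sparse rounding problem, up to a factor $n^{o(1)}\sqrt{\log(e\kappa(\Sigma))}$, where $\kappa(\Sigma)$ is the condition number. We also find, up to absolute constants, the best bound in terms of the eigenvalues of $\Sigma$. It strengthens an inequality of Zou and Vershynin and allows singular covariances. As an application, for a typical square Gaussian matrix $W$, the largest fluctuation of a function of $Wx$ with unit bounded differences is $n^{2/3}$ up to a logarithmic factor.
\end{abstract}

\section{Introduction: The Price of Dependence}

How much can a function of a Gaussian vector $X\sim\mathcal N(\mu,\Sigma)$ fluctuate if its $i$-th argument can move it by at most $b_i$? Zou and Vershynin~\cite{ZV}, building on Barber and Kolar~\cite{BK}, proved that
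\begin{equation}\label{eq:ZV}
\|f(X)-\E f(X)\|_{\psi_2}\le C\sqrt{\kappa(\Sigma)}\,\|b\|_2,
\qquad \kappa(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma).
\end{equation}
Roth~\cite{Roth} independently treated dependent inputs through approximate tensorization of entropy. Both approaches can miss the true answer by a power of $n$. We give two answers that come with lower bounds.

\begin{itemize}
\item \textbf{Each covariance (Theorem~\ref{thm:rounding}):}
The answer is the weighted number of nonzero coordinates needed to represent any point of the covariance ellipsoid with an unbiased subgaussian error. The upper and lower bounds differ by a factor $n^{o(1)}$ whenever $\kappa(\Sigma)\le\exp(n^{o(1)})$.

\item \textbf{Each spectrum (Theorem~\ref{thm:spectral}):}
List the $b_i$ in decreasing order and the eigenvalues $\lambda_i$ in increasing order. The right side of \eqref{eq:ZV} can be lowered to
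\[
C\min_{0\le k\le n}\Big\{\sum_{i\le k}b_i+\Big(\sum_{i>k}\frac{\lambda_n}{\lambda_i}\,b_i^2\Big)^{1/2}\Big\},
\]
and this is optimal for every $b$ and every list of eigenvalues.

\item \textbf{Square matrices (Section~\ref{sec:application}):}
For the map $x\mapsto Wx$ that motivated~\cite{ZV}, the two theorems identify the exponent $2/3$. Here neither \eqref{eq:ZV} nor coordinatewise tensorization of entropy for $Wx$ beats the trivial exponent $1$.
\end{itemize}

\section{Main Result: Concentration and Sparse Rounding}

Throughout, $C$ and $c$ denote positive absolute constants. We use the standard equivalence $\|Y\|_{\psi_2}\asymp\sup_{p\ge1}\|Y\|_{L^p}/\sqrt p$. Fix $b_1\ge\dots\ge b_n>0$; a coordinate with $b_i=0$ can simply be discarded. The weighted support size of $z\in\R^n$ is
\[
|z|_b=\sum_{i:\,z_i\ne0}b_i .
\]
Let $\F_b$ be the class of Borel functions with $|f(x)-f(y)|\le|x-y|_b$ for all $x,y$. These are exactly the functions with bounded-differences constants $b$. Our object of study is
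\[
\sigma(\Sigma,b)=\sup_{f\in\F_b}\|f(X)-\E f(X)\|_{\psi_2},\qquad X\sim\mathcal N(\mu,\Sigma).
\]
Since $\F_b$ is translation invariant, we take $\mu=0$.

\begin{definition}[Rounding cost]
Let $\Sigma$ be non-singular. A \emph{rounding} of $v\in\R^n$ is a random vector $\theta$ such that
\[
\E\exp\ip{w}{\theta-v}\le\exp(w^\top\Sigma w/2)\quad\text{for all }w\in\R^n.
\]
In particular, $\E\theta=v$ and $\Cov(\theta)\preceq\Sigma$. The \emph{rounding cost} is
\[
\rho(\Sigma,b)=\sup_{v^\top\Sigma^{-1}v\le1}\ \inf\big\{\E|\theta|_b:\ \theta\text{ is a rounding of }v\big\}.
\]
\end{definition}

\begin{theorem}[Rounding characterization]\label{thm:rounding}
For every non-singular $\Sigma$ and every $b$,
\[
c\,\rho(\Sigma,b)\le\sigma(\Sigma,b)\le\Lambda_n\sqrt{\log(e\kappa(\Sigma))}\;\rho(\Sigma,b),
\]
where $\Lambda_n=\exp\big(C\sqrt{\log(n+2)\log\log(n+2)}\big)=n^{o(1)}$.
\end{theorem}

To see how this relates to \eqref{eq:ZV}, round the coordinates of $v$ independently and without bias to adjacent points of the grid $2\sqrt{\lambda_{\min}}\,\mathbb Z$. By Hoeffding's lemma this is a rounding, and $\PP(\theta_i\ne0)\le|v_i|/(2\sqrt{\lambda_{\min}})$. Hence $\rho\le\frac12\sqrt{\kappa(\Sigma)}\|b\|_2$. So \eqref{eq:ZV} reflects one particular rounding scheme, while Theorem~\ref{thm:rounding} admits all of them, with arbitrary dependence among the coordinates.

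\begin{proof}
We compare both $\sigma$ and $\rho$ with the cost of shifting a Gaussian vector. The main work, in Steps 3--5, is to show that this cost satisfies an approximate Jensen inequality for subgaussian averages.

Let $G\sim\mathcal N(0,I_n)$, $B=\|b\|_1$, $d(z)=|\Sigma^{1/2}z|_b$, and $\F=\{f\circ\Sigma^{1/2}:f\in\F_b\}$. Functions in $\F$ have oscillation at most $B$, and $\F$ is invariant under translations and dilations of the argument. Define
\[
\omega(z)=\sup_{f\in\F}|\E f(G+z)-\E f(G)|,\qquad L=\sup_{\|v\|_2\le1}\omega(v).
\]
By invariance, $\omega$ is even and subadditive, and
\begin{equation}\label{eq:shift}
|\E f(x+z+sG)-\E f(x+sG)|\le\omega(z/s)\qquad(f\in\F,\ x,z\in\R^n,\ s>0).
\end{equation}
Moreover,
\begin{equation}\label{eq:omega}
\omega(z)\le d(z),\qquad \omega(z)\le B\|z\|_2,\qquad \omega(tz)\le\lceil|t|\rceil\,\omega(z).
\end{equation}
The first bound is immediate and the second follows from Pinsker's inequality. For the third with $0<t\le1$, write $G=tG'+\sqrt{1-t^2}\,G''$ with independent standard Gaussians, condition on $G''$, and use \eqref{eq:shift}. Subadditivity handles larger $t$.

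\step{Step 1: The lower bound.}
Let $\|v\|_2\le1$. The metric $d(x-y)$ is bounded and lower semicontinuous. For such a metric, Kantorovich--Rubinstein duality~\cite[Theorems~1.3 and~1.14]{Vil} says that the optimal transport cost is attained and equals the largest difference of means of a measurable $1$-Lipschitz function. (Gaussian smoothing shows that Borel functions suffice here.) Thus there is a coupling of two standard Gaussians $G,G'$ with $\E\,d(G'+2v-G)=\omega(2v)$.

Put $\theta=v+(G'-G)/2$. By Cauchy--Schwarz, $\E e^{\ip{w}{\theta-v}}\le e^{\|w\|_2^2/2}$. So $\Sigma^{1/2}\theta$ is a rounding of $\Sigma^{1/2}v$, and its cost is $\omega(2v)$. The likelihood ratio of $G+2v$ with respect to $G$ has variance at most $e^4-1$. Another application of Cauchy--Schwarz gives
\begin{equation}\label{eq:lower}
\rho\le\sup_{\|v\|_2\le1}\omega(2v)\le e^2\sup_{f\in\F_b}\sqrt{\Var f(X)}\le C\sigma .
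\end{equation}

\step{Step 2: Shifts control fluctuations.}
We show that
\begin{equation}\label{eq:sigmaL}
\|b\|_2\le8L\qquad\text{and}\qquad\sigma\le CL\sqrt{\log(e\kappa(\Sigma))}.
\end{equation}
Let $f\in\F$ and let $v$ be a unit vector. Write $G=(G'+G'')/\sqrt2$ with independent standard Gaussians, and $G'=gv+G^\perp$ with $g=\ip{v}{G'}$. By symmetry,
\[
\E\big[\ip{v}{G}f(G)\big]=\sqrt2\,\E\Big[g\,f\Big(\frac{gv+G^\perp+G''}{\sqrt2}\Big)\Big].
\]
Deleting $gv$ from the argument of $f$ makes this expectation zero. By \eqref{eq:shift} and \eqref{eq:omega}, it follows that
\begin{equation}\label{eq:gradient}
\big\|\E[Gf(G)]\big\|_2\le\sqrt2\,\E\big[|g|(|g|+1)\big]L\le3L .
\end{equation}
Apply this to $f(x)=\frac12\sum_i\pm b_i\sgn\ip{u_i}{x}$, where the $u_i$ are the normalized rows of $\Sigma^{1/2}$. Then $\E[Gf(G)]=(2\pi)^{-1/2}\sum_i\pm b_iu_i$. Averaging the squared norm over the signs gives $\|b\|_2\le8L$.

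For the second claim, we return to the original coordinates and split the covariance as in~\cite{BK,ZV}. Let $\alpha=\lambda_{\min}(\Sigma)$ and $X=\sqrt{\alpha/2}\,Z+X'$, where $Z\sim\mathcal N(0,I_n)$ and $X'\sim\mathcal N(0,\Sigma')$ are independent. Then $\Sigma/2\preceq\Sigma'\preceq\Sigma$. For $f\in\F_b$, put
\[
H_t(x)=\E f\big(x+\sqrt{\alpha/2}\,Z+\sqrt t\,X'\big).
\]
Integration by parts in $Z_i$ gives $|\partial_iH_t|\le b_i/\sqrt\alpha$. Also, $\sqrt t\,X'$ has an independent summand with law $\mathcal N(0,t\Sigma/2)$. Integrating by parts in that summand and using \eqref{eq:gradient} gives $\|\Sigma^{1/2}\nabla H_t\|_2\le3L\sqrt{2/t}$. Together,
\[
\|\Sigma^{1/2}\nabla H_t\|_2^2\le64L^2\min\{\kappa(\Sigma),1/t\}.
\]
Let $\beta_t$ be a Brownian motion with covariance $\Sigma'$ and $\beta_1=X'$. The martingale $H_{1-t}(\beta_t)$ runs from $\E f(X)$ to $\E[f(X)\mid X']$. By It\^o's formula, its quadratic variation is at most $64L^2\log(e\kappa(\Sigma))$. Combining the exponential martingale bound with McDiarmid's inequality in $Z$, conditionally on $X'$, we get
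\[
\log\E e^{s(f(X)-\E f(X))}\le s^2\Big(\frac{\|b\|_2^2}{8}+32L^2\log(e\kappa(\Sigma))\Big),\qquad s\in\R.
\]
This proves \eqref{eq:sigmaL}. It remains to bound $L$ in terms of $\rho$.

\step{Step 3: Decomposition into regular pieces.}
Call a finitely valued random vector $\xi$ \emph{regular} if $Y=\xi+G$, with $G$ independent of $\xi$, satisfies
\begin{equation}\label{eq:poincare}
\Var\phi(Y)\le2\,\E\|\nabla\phi(Y)\|_2^2\quad\text{for all smooth Lipschitz }\phi .
\end{equation}
Suppose that $\xi$ is finitely valued and
\begin{equation}\label{eq:subg}
\E e^{\ip{w}{\xi-\E\xi}}\le e^{\delta^2\|w\|_2^2/2}\quad\text{for all }w .
\end{equation}
We construct a finitely valued label $S$, coupled with $\xi$, such that $\xi$ is regular conditionally on each value of $S$, and
\begin{equation}\label{eq:contract}
\E\big\|\E[\xi\mid S]-\E\xi\big\|_2^2\le2\delta^2\,\E\|\xi-\E\xi\|_2^2 .
\end{equation}
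The construction uses the link between convex envelopes of entropy and maximal correlation from~\cite{AGKN}. See~\cite{Eldan} for related entropy-efficient decompositions.

For a probability measure $\pi'$ on the range of $\xi$, let
\[
\Psi(\pi')=\mathsf h\big(\pi'*\mathcal N(0,I_n)\big)-\tfrac12\mathsf H(\pi'),
\]
where $\mathsf h$ is differential entropy and $\mathsf H$ is Shannon entropy. Among all representations of the law $\pi$ of $\xi$ as a finite mixture $\sum_sp_s\pi_s$ with $p_s>0$, choose one minimizing $\sum_sp_s\Psi(\pi_s)$. A minimizer exists because $\Psi$ is continuous, so the convex hull of its graph is compact. Let $S$ be the mixture label, with $(\xi,S)$ independent of $G$.

Comparison with the trivial mixture, followed by data processing, gives the mutual information bounds
\[
\tfrac12I(S;\xi)\le I(S;Y)\le I(\xi;Y)\le\tfrac12\E\|\xi-\E\xi\|_2^2 .
\]
The variational formula for relative entropy and \eqref{eq:subg} give
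$\|\E[\xi\mid S=s]-\E\xi\|_2^2\le2\delta^2D_{\rm KL}(\pi_s\|\pi)$. Averaging over $s$ proves \eqref{eq:contract}.

Now work conditionally on $S=s$. Let $\chi(\xi)$ have mean zero, and set $U=\E[\chi(\xi)\mid Y]$. Split $\pi_s$ equally into the two measures $(1\pm\varepsilon\chi)\pi_s$. The density of $Y$ is multiplied by $1\pm\varepsilon U$, so the average of $\Psi$ changes by
\[
\frac{\varepsilon^2}{2}\Big(\frac12\E\chi(\xi)^2-\E U^2\Big)+O(\varepsilon^4).
\]
By minimality, $\E U^2\le\frac12\E\chi(\xi)^2$. Conditional expectation given $Y$ therefore has norm at most $1/\sqrt2$ on centered functions of $\xi$. Its adjoint has the same norm, that is, $\Var\E[\phi(Y)\mid\xi]\le\frac12\Var\phi(Y)$. Hence $\Var\phi(Y)\le2\,\E\Var(\phi(Y)\mid\xi)$, and the Gaussian Poincar\'e inequality yields \eqref{eq:poincare}.

\step{Step 4: A Jensen inequality for regular pieces.}
Let $\xi$ be regular, with mean $m$. We claim that for every integer $\ell\ge1$,
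\begin{equation}\label{eq:jensen}
\omega(m)\le C\ell^4\big(\E\,\omega(\xi)+2^{-\ell}\sqrt n\,B\big).
\end{equation}
The idea is to vary the coefficients in a sum of independent copies of $\xi$ so that the mean moves while the next $2\ell$ cumulants stay fixed. After smoothing, the sum is then almost exactly translated.

We first choose the coefficients. Put $q=2\ell+1$ and $\tau=1/(28\ell)$. For $-\ell\le j\le\ell$, solve
\[
r_j'(t)=\prod_{i\ne j}\frac{r_i(t)}{r_i(t)-r_j(t)},\qquad r_j(0)=j .
\]
As long as $|r_i-i|\le1/(4\ell)$ for all $i$, we have
\[
|r_j'|\le\Big(\frac{1+1/(4\ell)}{1-1/(2\ell)}\Big)^{2\ell}\frac{(\ell!)^2}{(\ell+j)!\,(\ell-j)!}\le4\sqrt e<7 .
\]
So the solution exists on $[0,\tau]$, with $|r_j|\le q$ and $|r_j'|\le7$. The numbers $r_j'$ are the Lagrange interpolation weights at the point $0$ for the nodes $r_j$. Therefore
\begin{equation}\label{eq:lagrange}
\sum_jr_j'=1,\qquad\sum_jr_j'\,r_j^k=0\quad(1\le k<q).
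\end{equation}

Next we iterate the construction of Stein kernels from a Poincar\'e inequality, following~\cite{CFP,Fathi}. Tensors carry the Hilbert--Schmidt norm. Let $Y=\xi+G$ and $T_0(y)=y$. There are tensor fields $T_k$ of order $k+1$ such that
\begin{equation}\label{eq:stein}
\E\ip{T_k(Y)}{\psi(Y)}=\ip{\E T_k(Y)}{\E\psi(Y)}+\E\ip{T_{k+1}(Y)}{\nabla\psi(Y)}
\end{equation}
for every smooth Lipschitz tensor field $\psi$. Indeed, let $a$ be an entry of $T_k$. By \eqref{eq:poincare}, the functional $\nabla\phi\mapsto\Cov(a(Y),\phi(Y))$ has norm at most $\sqrt{2\Var a(Y)}$ in $L^2$ of the law of $Y$. Its Riesz representative supplies the corresponding $n$ entries of $T_{k+1}$. Since \eqref{eq:poincare} also gives $\E\|Y-m\|_2^2\le2n$, induction yields $\E\|T_q(Y)\|^2\le2^{q+1}n$.

Fix $f\in\F$, and put $u=4q^{3/2}$ and $\phi(x)=\E f(x+uG)$. Parseval's identity for Hermite polynomials reads $\Var f(x+uG)=\sum_{k\ge1}u^{2k}\|\nabla^k\phi(x)\|^2/k!$. Thus $\|\nabla^k\phi\|\le B\sqrt{k!}\,u^{-k}$ for $k\ge1$. Let $Y_j=\xi_j+G_j$ be independent copies of $Y$, and set
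\[
Z_t=\sum_jr_j(t)Y_j-tm .
\]
Applying \eqref{eq:stein} $q$ times in the variable $Y_j$ gives
\[
\E\ip{Y_j}{\nabla\phi(Z_t)}
=\sum_{k=0}^{q-1}r_j^k\ip{\E T_k(Y)}{\E\nabla^{k+1}\phi(Z_t)}
+r_j^q\,\E\ip{T_q(Y_j)}{\nabla^{q+1}\phi(Z_t)} .
\]
Multiply by $r_j'$ and sum over $j$. By \eqref{eq:lagrange}, the terms with $1\le k<q$ vanish. The term $k=0$ becomes $\ip{m}{\E\nabla\phi(Z_t)}$, which cancels the contribution of the drift $-tm$. Only the remainders survive, so
\[
\Big|\frac{d}{dt}\E\phi(Z_t)\Big|
\le7\sqrt n\,B\Big(\frac{q\sqrt{2(q+1)}}{u}\Big)^{q+1}\le7\sqrt n\,B\,2^{-q-1}.
\]
Hence $|\E\phi(Z_\tau)-\E\phi(Z_0)|\le2^{-\ell}\sqrt n\,B$.

By \eqref{eq:lagrange} with $k=1$, the number $s=(u^2+\sum_jr_j(t)^2)^{1/2}$ does not depend on $t$, and $q\le s\le5q^{3/2}$. Collecting the Gaussian summands,
\[
\E\phi(Z_t)=\E f\Big(\sum_jr_j(t)\xi_j-tm+sG\Big).
\]
By \eqref{eq:shift} and \eqref{eq:omega}, deleting one summand $r_j(t)\xi_j$ changes this by at most $\E\,\omega(\xi)$. Delete all of them at $t=0$ and at $t=\tau$, and take the supremum over $f$. This gives
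\[
\omega(\tau m/s)\le2q\,\E\,\omega(\xi)+2^{-\ell}\sqrt n\,B .
\]
Since $s/\tau\le C\ell^{5/2}$, the claim \eqref{eq:jensen} follows from \eqref{eq:omega}.

\step{Step 5: Iteration.}
Let $\|v\|_2\le1$, and let $\Sigma^{1/2}\theta$ be a rounding of $\Sigma^{1/2}v$. Replace $\theta$ by its conditional expectation given the support of $\Sigma^{1/2}\theta$. This does not increase the cost, and it preserves the rounding property by Jensen's inequality. So we may assume that $\theta$ is finitely valued.

Let $N=\max(n,N_0)$ for a large absolute constant $N_0$, and set
\[
K=\sqrt{\log N\log\log N},\qquad\delta=\frac{e^{-K}}{\sqrt2},\qquad
J=\Big\lceil\frac{2\log N}{K}\Big\rceil,\qquad\ell=\lceil\log^2N\rceil .
\]
Start from $\xi^{(0)}=\delta\theta$, and define $\xi^{(k+1)}=\E[\xi^{(k)}\mid S_k]$, where $S_k$ is the label that Step 3 assigns to $\xi^{(k)}$. Each $\xi^{(k)}$ is finitely valued, has mean $\delta v$, and satisfies \eqref{eq:subg}. By \eqref{eq:contract},
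\[
\E\|\xi^{(J)}-\delta v\|_2^2\le(2\delta^2)^Jn\le N^{-3}.
\]
Let $A=C\ell^4\ge2$ be the factor in \eqref{eq:jensen}. Applying that inequality conditionally on $S_k$ gives $\E\,\omega(\xi^{(k+1)})\le A(\E\,\omega(\xi^{(k)})+B/N)$. Also $\omega(\xi^{(0)})\le d(\theta)$. By subadditivity and \eqref{eq:omega},
\[
\omega(v)\le\lceil1/\delta\rceil\Big(\E\,\omega(\xi^{(J)})+BN^{-3/2}\Big)
\le\lceil1/\delta\rceil A^J\Big(\E\,d(\theta)+\frac{3B}{N}\Big).
\]
Our parameters satisfy $\lceil1/\delta\rceil A^J\le e^{CK}$, and \eqref{eq:sigmaL} gives $B\le8\sqrt N\,L$. Taking the infimum over $\theta$ and the supremum over $v$, we obtain
\[
L\le e^{CK}\rho+24\,e^{CK}N^{-1/2}L .
\]
If $N_0$ is large, the last term is at most $L/2$. Since $L\le B<\infty$, we conclude that $L\le2e^{CK}\rho$. Together with \eqref{eq:sigmaL}, this proves the upper bound.
\end{proof}

The lower bound \eqref{eq:lower} used only variances, so variance estimates improve themselves.

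\begin{corollary}
Let $\Sigma$ be non-singular and $s>0$. If $\Var f(X)\le s^2$ for all $f\in\F_b$, then $\sigma(\Sigma,b)\le e^2\Lambda_n\sqrt{\log(e\kappa(\Sigma))}\,s$.
\end{corollary}

\begin{remark}[Sums of Gaussian vectors]
If every centered subgaussian vector were a difference of two Gaussian vectors of comparable size, we could simply reverse Step 1. This is false: Hua, Song and Tudose~\cite{HST} proved that three Gaussian summands suffice, and two are known not to. Steps 3--5 get around this obstruction at the cost of the factor $\Lambda_n$. We do not know whether $\Lambda_n$ can be lowered to a power of $\log n$, or whether the logarithm of $\kappa(\Sigma)$ can be removed.
\end{remark}

\section{Spectral Form: The Optimal Eigenvalue Bound}

In this section $\Sigma\ne0$ may be singular. Let $0\le\lambda_1\le\dots\le\lambda_n$ be its eigenvalues and let $\kappa_i=\lambda_n/\lambda_i\in[1,\infty]$. For $p\ge1$, define
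\[
V_k=\sum_{i>k}\kappa_ib_i^2,\qquad
M_p=\min_{0\le k\le n}\Big\{\sum_{i\le k}b_i+\sqrt{pV_k}\Big\}.
\]

\begin{theorem}[Optimal spectral inequality]\label{thm:spectral}
For every $f\in\F_b$ and $p\ge1$,
\[
\|f(X)-\E f(X)\|_{L^p}\le CM_p,\qquad\text{and hence}\qquad\sigma(\Sigma,b)\le CM_1 .
\]
Conversely, for every $b$, every $p\ge1$ and every list of eigenvalues, there is a covariance matrix with these eigenvalues for which $f(x)=\frac12\sum_ib_i\sgn(x_i)$ satisfies $\|f(X)-\E f(X)\|_{L^p}\ge cM_p$. In particular, the supremum of $\sigma(\Sigma,b)$ over covariances with a given spectrum is of order $M_1$.
\end{theorem}

Taking $k=0$ and bounding every $\kappa_i$ by $\kappa_1=\kappa(\Sigma)$ recovers \eqref{eq:ZV}. The gain can be large. If $b=\one=(1,\dots,1)$, the theorem gives the rate $\sqrt n$ of independent coordinates even when $\sqrt n$ eigenvalues vanish, provided the others are comparable. For $\Sigma=I_n$, the quantity $M_p$ is equivalent to Hitczenko's formula for the moments of a Rademacher sum~\cite{Hit}.

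\begin{proof}
We delete a few well-chosen coordinates and tensorize entropy over the rest. Rescale so that $\lambda_n=1$.

\step{Step 1: A trace bound.}
Suppose that $0\prec\Sigma\preceq I$, and let $Q=\Sigma^{-1}$. Then
\begin{equation}\label{eq:trace}
\log\E e^{s(f(X)-\E f(X))}\le\frac{s^2}{8}\sum_iQ_{ii}b_i^2,\qquad s\in\R .
\end{equation}
This follows from a known Gaussian entropy inequality of Brascamp--Lieb type (see~\cite{CC,CS}), whose short proof we recall.

In the variable $G=Q^{1/2}X$, conditional expectation $\E_i$ given $(X_j)_{j\ne i}$ integrates out the unit direction $u_i=Q^{1/2}e_i/\sqrt{Q_{ii}}$. For smooth positive $F$, let $\mathcal I(F)=\E[\|\nabla F\|_2^2/F]$. Since $\nabla\E_iF=\E_i(I-u_iu_i^\top)\nabla F$, Cauchy--Schwarz gives
\[
\mathcal I(F)-\mathcal I(\E_iF)\ge\E\big[\ip{u_i}{\nabla F}^2/F\big].
\]
As $\sum_iQ_{ii}u_iu_i^\top=Q\succeq I$, we get $\mathcal I(F)\le\sum_iQ_{ii}(\mathcal I(F)-\mathcal I(\E_iF))$. The Ornstein--Uhlenbeck semigroup $P_t$ commutes with each $\E_i$, and $\Ent F=\int_0^\infty\mathcal I(P_tF)\,dt$ whenever $F$ is bounded away from $0$ and $\infty$. Integrating along the semigroup yields
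\[
\Ent F\le\sum_iQ_{ii}\,\E\Ent_iF,
\]
where $\Ent_i$ is entropy under $\E_i$. For $F=e^{sf(X)}$, the entropy form of Hoeffding's lemma gives $\Ent_iF\le(s^2b_i^2/8)\E_iF$. Herbst's argument now gives \eqref{eq:trace}; see~\cite[Section~6.1]{BLM}.

\step{Step 2: Choosing the coordinates to delete.}
Fix $k$ with $V_k<\infty$. We find a set $S$ of at most $4k$ indices whose complement $T$ has an invertible covariance $\Sigma_{TT}$ and satisfies
\begin{equation}\label{eq:delete}
\sum_{i\in T}b_i^2\big((\Sigma_{TT})^{-1}\big)_{ii}\le2\sum_{i>k}\frac{b_i^2}{\lambda_i}=2V_k .
\end{equation}
If $4k\ge n$, take $T$ empty. Otherwise we use volume sampling, as in~\cite{DRVW,GS}.

Assume first that $\Sigma$ is invertible. Let $D=\operatorname{diag}(b)$ and $R=DQD$. Denote the eigenvalues of $R$ by $\nu_1\ge\dots\ge\nu_n$, their elementary symmetric polynomials by $\mathsf e_r$, and the principal submatrices of $R$ by $R_S$. The left side of \eqref{eq:delete} is the trace of the Schur complement of $R_S$, namely $\sum_{i\notin S}\det R_{S\cup\{i\}}/\det R_S$. Choose $S$ of size $4k$ with probability proportional to $\det R_S$. The expected trace is
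\[
(4k+1)\frac{\mathsf e_{4k+1}}{\mathsf e_{4k}}\le\frac{4k+1}{2k+1}\sum_{j>2k}\nu_j,
\]
because every set of $4k+1$ indices contains at least $2k+1$ indices larger than $2k$.

Form $D_0$ and $Q_0$ from $D$ and $Q$ by setting their $k$ largest eigenvalues to zero. The matrix $DQ^{1/2}-D_0Q_0^{1/2}$ has rank at most $2k$. The Eckart--Young theorem and von Neumann's trace inequality therefore give
\[
\sum_{j>2k}\nu_j\le\tr(D_0^2Q_0)\le\sum_{i>k}b_i^2/\lambda_i ,
\]
which proves \eqref{eq:delete}. If $\Sigma$ is singular, apply this to $\Sigma+\varepsilon I$. One set $S$ works along a sequence $\varepsilon\to0$. Since all $b_i>0$, the uniform bound forces $\Sigma_{TT}$ to be invertible, and \eqref{eq:delete} passes to the limit.

\step{Step 3: The upper bound.}
Setting the coordinates in $S$ to zero changes $f$ by at most $\sum_{i\in S}b_i\le4\sum_{i\le k}b_i$. What remains is a bounded-differences function of $X_T$, and $\Sigma_{TT}\preceq I$. By \eqref{eq:trace} and \eqref{eq:delete},
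\[
\|f(X)-\E f(X)\|_{L^p}\le8\sum_{i\le k}b_i+C\sqrt{pV_k}.
\]
Minimize over $k$. The bound on $\sigma$ follows from $M_p\le\sqrt p\,M_1$.

\step{Step 4: The lower bound.}
We first find $a\in[0,1]^n$ such that
\[
\sum_i\lambda_ia_i^2\le p\qquad\text{and}\qquad\ip ab\ge M_p/2 .
\]
If $\sum_i\lambda_i\le p$, take $a=\one$. Otherwise take $a_i=\min(1,\eta\kappa_ib_i)$, with $\eta>0$ chosen so that $\sum_i\lambda_ia_i^2=p$. The indices with $a_i=1$ form an initial segment $\{1,\dots,k\}$, so $\ip ab=\sum_{i\le k}b_i+\eta V_k$. From $\lambda_ia_i\le\eta b_i$ we also get $\ip ab\ge p/\eta$. Thus $\ip ab^2\ge pV_k$, and $2\ip ab\ge M_p$.

Pick a unit vector $v$ with positive entries $v_i\ge a_i\sqrt{\lambda_i/(4p)}$, and put $u_n=v$. For $j=n-1,\dots,1$, choose a unit vector $u_j$ supported on $\{j,\dots,n\}$ and orthogonal to $u_{j+1},\dots,u_n$. A dimension count shows that this is possible. Set $\Sigma=\sum_j\lambda_ju_ju_j^\top$.

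Then $X=gv+Z$, where $g\sim\mathcal N(0,1)$ and $Z$ is an independent centered Gaussian vector. Only $u_1,\dots,u_i$ contribute to $Z_i$, so $\Var Z_i\le\lambda_i$. On the event $g\ge\sqrt p$,
\[
\E[\sgn X_i\mid g]=\PP(|Z_i|<gv_i\mid g)\ge ca_i .
\]
By symmetry $\E f(X)=0$, and conditional Jensen gives
\[
\|f(X)\|_{L^p}\ge c\,\PP(g\ge\sqrt p)^{1/p}\ip ab\ge cM_p .\qedhere
\]
\end{proof}

\section{Application: Arbitrary Statistics of Square Linear Maps}
\label{sec:application}

Answering a question of Bombari, Zou and Vershynin~\cite{ZV} showed that linear statistics of $\sgn(Wx)$ concentrate as if the coordinates were independent. General bounded-differences statistics of $Wx$ behave differently.

\begin{corollary}\label{cor:square}
Let $n\ge2$, and let $W$ be an $n\times n$ matrix with independent $\mathcal N(0,1)$ entries. With probability at least $1-Ce^{-c\sqrt n}$ over $W$,
\[
c\Big(\frac{n}{\log n}\Big)^{2/3}\le\sup_{f\in\F_{\one}}\big\|f(Wx)-\E_xf(Wx)\big\|_{\psi_2}\le Cn^{2/3},
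\]
where the norm is taken over $x\sim\mathcal N(0,I_n)$ with $W$ held fixed.
\end{corollary}

\begin{proof}
We may assume that $n$ is large. Let $\Sigma=WW^\top$. Szarek~\cite[Theorem~1.2]{Sza} showed that, for $2\le j\le n/2$,
\begin{equation}\label{eq:szarek}
cj^2/n\le\lambda_j\le Cj^2/n
\end{equation}
with probability at least $1-Ce^{-cj^2}$. Also $\lambda_n\le9n$ with probability at least $1-Ce^{-cn}$. By a union bound and monotonicity, we may assume that \eqref{eq:szarek} holds for all $\sqrt n\le j\le n$. Then $V_k\le Cn^2/k$ for $k\ge\sqrt n$, and Theorem~\ref{thm:spectral} with $k=\lceil n^{2/3}\rceil$ gives the upper bound.

For the lower bound, let $m=\lfloor c_0(n/\log n)^{2/3}\rfloor$ and $k=\lceil C_0m\log n\rceil$. Let $P$ be the projection onto the eigenvectors of $\lambda_1,\dots,\lambda_k$. By rotation invariance, its range is a uniformly random $k$-dimensional subspace. For $C_0$ large, the restricted isometry property of random projections~\cite[Theorem~5.2]{BDDW} gives, with probability at least $1-2e^{-ck}$,
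\[
\|Pz\|_2^2\ge\frac{k}{4n}\|z\|_2^2\quad\text{for all $z$ with at most $m$ nonzero coordinates.}
\]
Moreover, $a=\|W^\top\one\|_2\ge n/2$ with probability at least $1-e^{-cn}$. Fix $W$ with all these properties.

The vector $v=\Sigma\one/a$ satisfies $v^\top\Sigma^{-1}v=1$. Suppose that it has a rounding $\theta$ with $\E|\theta|_{\one}\le m/20$. The variable $\ip{\one}{\theta}$ has mean $a$ and variance at most $a^2$. By Cantelli's inequality, it exceeds $a/2$ with probability at least $1/5$. In addition,
\[
\E\|P\theta\|_2^2\le\|Pv\|_2^2+\tr(P\Sigma)\le2k\lambda_k .
\]
After two applications of Markov's inequality, we find a value $z$ of $\theta$ with at most $m$ nonzero coordinates, $\ip{\one}{z}\ge n/4$, and $\|Pz\|_2^2\le40k\lambda_k$. Then $\|z\|_2^2\ge n^2/(16m)$, so
\[
\frac{kn}{64m}\le\|Pz\|_2^2\le\frac{Ck^3}{n}.
\]
This forces $n^2\le CC_0^2m^3\log^2n$, which is false if $c_0$ is small. Hence $\rho(\Sigma,\one)\ge m/20$, and Theorem~\ref{thm:rounding} gives the lower bound.
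\end{proof}

\begin{remark}[Comparison with entropy tensorization]
In this example $\kappa(\Sigma)$ is typically of order $n^2$, so \eqref{eq:ZV} gives $n^{3/2}$. Approximate tensorization, the method of Roth~\cite{Roth}, can be combined with the refined constants of Caputo and Salez~\cite{CS} or of Ascolani, Lavenant and Zanella~\cite{ALZ}. Unlike our results, it also covers non-Gaussian inputs.

However, no choice of constants in such an inequality for $Wx$ yields Corollary~\ref{cor:square} through Herbst's argument. If $\Ent F\le\sum_iw_i\E\Ent_iF$ for all $F$, then linearizing and testing on $x_i$ gives $w_i\ge\Sigma_{ii}(\Sigma^{-1})_{ii}$. The resulting bound $(\sum_iw_i)^{1/2}$ is at least $(\min_i\Sigma_{ii}/\lambda_1)^{1/2}$, which is typically of the trivial order $n$.
\end{remark}

\begin{remark}[Eigenvectors matter]
Let $X_i=Z_i-Z_{i-1}$ for independent standard normal $Z_0,\dots,Z_n$. The covariance has eigenvalues $4\sin^2\frac{\pi j}{2n+2}$, so $\kappa_j\asymp n^2/j^2$ and $M_1\asymp n^{2/3}$ for $b=\one$, just as for $WW^\top$. Yet McDiarmid's inequality in the variables $Z_i$ gives $\sigma\le C\sqrt n$. Thus the spectral bound, though optimal for each spectrum, can miss an individual covariance by a power of $n$. The rounding cost gives the correct exponent in both examples.
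\end{remark}

\begin{thebibliography}{DRVW06}
\small

\bibitem[AGKN13]{AGKN} V.~Anantharam, A.~Gohari, S.~Kamath and C.~Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

\bibitem[ALZ24]{ALZ} F.~Ascolani, H.~Lavenant and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

\bibitem[BDDW08]{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28 (2008), 253--263.

\bibitem[BK18]{BK} R.~F.~Barber and M.~Kolar. ROCKET: robust confidence intervals via Kendall's tau for transelliptical graphical models. \emph{Ann. Statist.} 46 (2018), 3422--3450.

\bibitem[BLM13]{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[CC09]{CC} E.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19 (2009), 373--405.

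\bibitem[CFP17]{CFP} T.~Courtade, M.~Fathi and A.~Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bound. arXiv:1703.07707.

\bibitem[CS24]{CS} P.~Caputo and J.~Salez. Entropy factorization via curvature. arXiv:2407.13457.

\bibitem[DRVW06]{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2 (2006), 225--247.

\bibitem[Eld18]{Eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

\bibitem[Fat18]{Fathi} M.~Fathi. Higher-order Stein kernels for Gaussian approximation. arXiv:1812.02703.

\bibitem[GS12]{GS} V.~Guruswami and A.~K.~Sinop. Optimal column-based low-rank matrix reconstruction. \emph{Proc. SODA}, 2012.

\bibitem[Hit93]{Hit} P.~Hitczenko. Domination inequality for martingale transforms of a Rademacher sequence. \emph{Israel J. Math.} 84 (1993), 161--178.

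\bibitem[HST26]{HST} D.~M.~Hua, A.~Song and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

\bibitem[Rot26]{Roth} V.~Roth. On McDiarmid's inequality under dependence via approximate tensorization of entropy. arXiv:2606.12720.

\bibitem[Sza91]{Sza} S.~Szarek. Condition numbers of random matrices. \emph{J. Complexity} 7 (1991), 131--149.

\bibitem[Vil03]{Vil} C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.

\bibitem[ZV26]{ZV} G.~Zou and R.~Vershynin. On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563.

\end{thebibliography}
\end{document}
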